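# A short proof of lexicographic graph indexing via first separators

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. break symmetry in optimization over graphs by ordering the neighbor sets of consecutive nodes. Their main theorem says that a greedy indexing algorithm always meets these constraints. This note gives a short, self-contained proof for every graph, every starting node and every way of breaking ties. The idea is to prove the constraints for all pairs of nodes at once. A minimal violation then contradicts a single iteration of the algorithm, so no invariant has to be carried between iterations.

## 1 Introduction

A graph with $N$ nodes can be indexed in $N!$ ways, and a solver that searches over adjacency matrices may meet the same graph many times. Symmetry-breaking constraints reduce this repetition. They are safe to use only if each graph keeps at least one indexing.

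In their work on trained graph neural networks, Zhang et al. [1] require the neighbor sets of consecutive nodes to be lexicographically ordered. They give an indexing algorithm and prove that its output is feasible [1, Theorem 1]. The proof uses three auxiliary properties, a lemma relating the final indexes to the temporary indexes of every iteration, and a case analysis that compares two successive iterations. Zhang and Misener [2] later removed the need for a prescribed first node. For closely related constraints, short extremal arguments show that some feasible indexing exists [3, 4, 5], but they do not describe the output of this algorithm.

This note proves the full algorithmic statement by one minimal-counterexample argument that uses only the definitions. The conclusion is also strictly stronger: the output satisfies the all-pairs constraints of Codish et al. [3, 4] on the nodes other than the prescribed one.

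**Paper structure:** Section 2 fixes the notation, proves the theorem, and compares the proof with earlier work. Section 3 comments on its scope.

## 2 Methodology

### 2.1 Definition of the constraints

As in [1], $G$ is a finite undirected graph without loops or multiple edges. It need not be connected. It has $N$ nodes, $\mathcal N(x)$ is the neighbor set of node $x$, and $[s]=\{0,\dots,s-1\}$.

Given a multiset $A$ of at most $N-1$ elements of $[N]$, sort it in non-decreasing order and pad it to length $N-1$ with copies of $N$. Write $LO(A)$ for the position of this sequence in the lexicographic order. Equivalently:

$$
LO(A)<LO(B)\iff \text{the least number whose multiplicities in } A,B \text{ differ occurs more often in } A. \tag{LO}
$$

Indeed, if $k$ is that number, the two sequences agree until one of them runs out of copies of $k$, and that one continues with a larger entry.

Once $G$ is indexed, we name each node by its index. Consider the constraints

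$$
LO(\mathcal N(u)\setminus\{v\})\le LO(\mathcal N(v)\setminus\{u\}),\qquad \forall\, 1\le u<v\le N-1. \tag{S3*}
$$

Constraints **(S3)** of [1] are exactly the cases $v=u+1$.

Call a node $x\notin\{u,v\}$ a *separator* of $u$ and $v$ if it is adjacent to exactly one of them. The smallest one is their *first separator*. A *violation* is a triple $(u,v,q)$ such that $1\le u<v$, node $q$ is the first separator of $u$ and $v$, and $q$ is adjacent to $v$. By (LO), constraints (S3\*) hold if and only if there is no violation.

*Remark:* (S3\*) is strictly stronger than (S3). Join node $0$ to nodes $1,\dots,5$, and add the edges $12,13,24,34,45$. No consecutive pair gives a violation, but $(1,4,5)$ is one.

### 2.2 Indexing algorithm

**Algorithm 1** (Zhang et al. [1]). Give index $0$ to a prescribed node. Then, for $s=1,\dots,N-1$:

1. For each unindexed node $x$, let $\mathcal N^s(x)$ be the set of indexes of its indexed neighbors. Let $rank^s(x)$ count the distinct values $LO(\mathcal N^s(y))$, with $y$ unindexed, that are below $LO(\mathcal N^s(x))$.
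2. Let the *temporary index* $\mathcal I^s(x)$ be the index of $x$ if it has one, and $s+rank^s(x)$ otherwise.
3. For each unindexed node $x$, form the multiset $\mathcal N^s_t(x)=\{\mathcal I^s(y)\mid y\in\mathcal N(x)\}$.
4. Give index $s$ to any unindexed node $x$ that minimizes $LO(\mathcal N^s_t(x))$.

Fix any run and name the nodes by their final indexes. The nodes indexed before iteration $s$ are then those in $[s]$, and the steps above say:

- **(A1)** $\mathcal I^s(x)=x$ for $x<s$, and $\mathcal I^s(x)\ge s$ for $x\ge s$.
- **(A2)** For $x,y\ge s$: $\ \mathcal I^s(x)\le\mathcal I^s(y)\iff LO(\mathcal N(x)\cap[s])\le LO(\mathcal N(y)\cap[s])$.
- **(A3)** $LO(\mathcal N^s_t(s))\le LO(\mathcal N^s_t(x))$ for $x>s$.

### 2.3 Theoretical guarantee

**Theorem 1.** *For every graph $G$, every choice of node $0$ and every way of breaking ties, the output of Algorithm 1 satisfies (S3\*), and in particular (S3).*

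*Proof.* Suppose not, and take a violation $(u,v,q)$ with $q$ as small as possible. We show that iteration $u$ should have preferred $v$ to $u$. Since $q$ is not adjacent to $u$, every neighbor $p$ of $u$ has $p>q$ or $p<q$.

*Step 1: every neighbor $p>q$ of $u$ has $\mathcal I^u(p)>\mathcal I^u(q)$.*

Suppose $\mathcal I^u(p)\le\mathcal I^u(q)$. By (A1) this rules out $q<u$, so $u<q<p$. If $q$ and $p$ have a separator in $[u]$, then by (A2) and (LO) the first one is adjacent to $p$. If they have none, their first separator is $u$, which is also adjacent to $p$. Either way there is a violation $(q,p,r)$ with $r\le u<q$, contrary to the choice of $q$.

*Step 2: the neighbors $p<q$ of $u$ can be matched to distinct nodes of $\mathcal N(v)\setminus\{q\}$ with the same values of $\mathcal I^u$.*

If $p\ne v$, then $p$ is adjacent to $v$, because no node below $q$ separates $u$ and $v$. Match $p$ to itself. If $p=v$, match it to $u\in\mathcal N(v)$. In this case $u<v<q$, so $u$ and $v$ have the same neighbors in $[u]$, and (A2) gives $\mathcal I^u(u)=\mathcal I^u(v)$.

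By the two steps, each number up to $\mathcal I^u(q)$ occurs in $\mathcal N^u_t(v)$ at least as often as in $\mathcal N^u_t(u)$. The number $\mathcal I^u(q)$ occurs strictly more often, because $q$ is an unmatched neighbor of $v$. Hence (LO) gives $LO(\mathcal N^u_t(v))<LO(\mathcal N^u_t(u))$, contradicting (A3). $\square$

*Remark:* If no node is prescribed and the loop starts at $s=0$, then (A1)–(A3) hold for $s=0$ as well. Allowing $u=0$ in a violation, the same proof gives (S3\*) for all $0\le u<v$.

The key lemma of the original proof now follows from the theorem, and so does the connectivity condition used in the applications of [1].

**Corollary 1.** *Every run of Algorithm 1 has the following properties.*

1. *If $x<y$, then $\mathcal I^s(x)\le\mathcal I^s(y)$ for all $s$. This is [1, Lemma 1].*
2. *If $G$ is connected, every node $u\ge1$ has a neighbor in $[u]$. This is constraint (S1) of [1].*

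*Proof.* (1) For $x<s$, use (A1). For $x\ge s$, Theorem 1 shows that the first separator of $x$ and $y$, if it exists, is adjacent to $x$. So $LO(\mathcal N(x)\cap[s])\le LO(\mathcal N(y)\cap[s])$, and (A2) applies.

(2) By connectivity, some node $v\ge u$ has a neighbor in $[u]$. If $u$ had none, then $v>u$, and the smallest neighbor $q$ of $v$ would give a violation $(u,v,q)$. $\square$

### 2.4 Connection & Difference to earlier proofs

The closest argument is the original one in [1]. It also starts from the first difference between two neighbor sets. The observation in Step 1 that $u$ itself separates two later nodes comes from its Case 2. To reach a contradiction from this observation, [1] passes to the next iteration and invokes its Lemma 1, whose proof needs three cases and Properties 1–3.

Here the same observation produces a smaller violation. The nodes $q$ and $p$ need not be consecutive, which is why the statement must be strengthened to all pairs. After that, minimality replaces the lemma and every comparison between iterations. Step 2 also accounts explicitly for a possible edge $uv$, which the constraints ignore but the algorithm counts.

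The all-pairs constraints are due to Codish, Miller, Prosser and Stuckey [3, 4], up to exchanging edges with non-edges and exempting node $0$. They prove feasibility by taking the lexicographically extremal adjacency matrix. Ishikawa and Uda [5] prove a related existence theorem by minimizing a potential over indexings.

Such arguments concern a globally extremal indexing, which Algorithm 1 need not find. For example, join node $0$ to every node of the disjoint union of a triangle and a $4$-cycle. All seven nodes tie for index $1$, and the two cycle neighbors of the chosen node receive indexes $2$ and $3$. These are adjacent in some runs and not in others. Different runs therefore give different matrices, and at most one of them is lexicographically extremal. Theorem 1 covers them all.

Finally, the absence of violations with $q<u$ is a known characterization [6, Theorem 4.6] of the orderings produced by lexicographic breadth-first search [7]. Algorithm 1 is thus such a search, with a tie-breaking rule that also excludes violations with $q>u$. The proof above does not rely on any of these cited results.

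## 3 Discussion & Conclusion

The feasibility theorem of [1] becomes easier when it is stated for all pairs of nodes. A violation either yields another with a smaller first separator, or shows that the algorithm chose the wrong node. Only (A1)–(A3) are used, so the theorem holds for any implementation that orders the temporary indexes in the same way.

**Limitations.** The argument uses the symmetry of adjacency and is confined to undirected graphs. As the example in Section 2.4 shows, (S3\*) can leave several adjacency matrices for one graph. Stronger partial symmetry breaks are studied in [8].
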